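\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\frag}[3]{\ensuremath{\mathcal{#1}^{#2}_{#3}}}
\DeclareMathOperator{\var}{var}

\title{A short proof of the derivation irreducibility of metarules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metarules are second-order Horn clauses that tell an inductive logic programming system which shapes of clause it may learn.
Cropper and Tourret showed that the connected metarules of arity at most two have no \emph{derivation reduction}: no finite subset of them derives the rest by SLD-resolution.
We give a simpler proof.
It rests on one observation about a single inference: if a resolvent is a clique, then one of its premises is a clique on the same number of variables.
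The proof works unchanged for every arity bound $a \geq 2$, which settles the case $a>2$ left open by the original argument.
It also covers the Datalog, singleton-free, and duplicate-free fragments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In meta-interpretive learning (MIL) \cite{mil}, a form of inductive logic programming, each clause of a learned program is an instance of a template called a \emph{metarule}.
A few metarules can stand in for many, because they combine by resolution.
For instance, consider:

\begin{center}
\begin{tabular}{l}
$M_1 = P(A,B) \leftarrow Q(A,C), R(C,B)$\\
$M_2 = P(A,B) \leftarrow Q(A,C), R(C,D), S(D,B)$
\end{tabular}
\end{center}

\noindent
Resolving $M_1$ with a copy of itself gives $M_2$, and further steps give every longer chain.
One would like a finite set that generates, in the same way, all the metarules of interest.

Cropper and Tourret \cite{ct20} studied this question and its analogues for subsumption and entailment.
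Their main negative result \cite[Theorem 7]{ct20} is that no such set exists for \frag{C}{2}{\infty}, the connected metarules of arity at most two.\footnote{We number the results of \cite{ct20} and \cite{tc19} as in their arXiv versions.}
Their proof starts from the clause:
\[
C_I = P(A,B) \leftarrow Q(A,C), R(A,D), S(B,C), T(B,D), U(C,D)
\]
It examines how the literals of $C_I$ could be divided between two premises.
It then enlarges $C_I$ by repeatedly replacing two literals with five, and relies on the same analysis holding for each enlarged clause.

In this paper, we generalise $C_I$ in a different direction.
If we read variables as vertices and literals as edges, the head included, then $C_I$ is the complete graph on four vertices.
We take the complete graph on $n$ vertices, and we count variables instead of literals.
There are then no divisions of the literals to examine, and no enlargement step to verify.

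\subsection{Contributions}

\begin{itemize}
\item We show that a resolvent is a clique only if one of its premises is a clique on as many variables (Lemma~\ref{lem:clique}).
\item We deduce that \frag{C}{a}{\infty} has no derivation reduction for any $a \geq 2$ (Theorem~\ref{thm:main}). The case $a=2$ is the theorem of Cropper and Tourret.
\item We obtain from the same clauses the result for their three other fragments, and their result for bodies of at most five literals (Section~\ref{sec:other}).
\end{itemize}

\section{Related work}
\label{sec:related}

We first discuss work on metarules and then work on graphs.
Our proofs use none of the results in this section.

\subsection{Metarules}

Cropper and Muggleton \cite{cm14} reduced sets of metarules under entailment.
Derivation reduction is due to Cropper and Tourret \cite{ct18}.
The clause $C_I$ and its enlargement appear in \cite{tc19} for the 2-connected fragment, where a table of cases and a further argument show that enlargement preserves irreducibility (Propositions 18 and 20 there).
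In \cite{ct20} the construction is applied to the connected fragment, and the enlarged clauses are treated by analogy with $C_I$.
For a general arity $a \geq 2$, a second construction excludes reductions whose clauses have at most $a^2+a-2$ body literals \cite[Theorem 8]{ct20}.
The authors point out that this construction does not exclude every finite reduction.

We keep one idea from the proof of \cite[Proposition 14]{ct20}, which is to find a family of clauses that a derivation cannot enter from outside.
We differ in the choice of family and in the reason why it cannot be entered.

The answer depends on the operations allowed.
The connected fragment becomes reducible if variables may be identified after resolving \cite{tc19}, and Patsantzis and Muggleton \cite{pm21} avoid irreducibility by specialising maximally general metarules.
As in \cite{ct20}, we allow only binary resolution with most general unifiers.

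\subsection{Graph grammars and treewidth}

Large cliques are a classical obstacle to generating graphs from finitely many rules.
The graphs generated by a hyperedge replacement grammar have bounded treewidth (see \cite{dkh97} for these grammars), as do the unfoldings of a Datalog program (see \cite{ag94,dkv02} for the link between Datalog and treewidth), whereas complete graphs do not.
Our choice of counterexample comes from these facts, and the first step of Lemma~\ref{lem:clique} is the standard remark that a clique lies on one side of any separation of a graph.

Treewidth also gives a route to Theorem~\ref{thm:main}.
On that route one must build a tree decomposition from a whole derivation, check that it survives the identification of variables by unifiers, and prove that every clique lies in a bag.
We need none of these steps.
Instead we require each literal to contain as many distinct variables as the arity bound allows, which prevents a unifier from merging variables in the premise that matters.

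\section{Derivation reduction}
\label{sec:framework}

We now state the problem, in the setting of \cite{ct20}.

\subsection{Preliminaries}

\begin{definition}[Metarule]
A metarule is a clause $A_0 \leftarrow A_1,\dots,A_m$ with $m \geq 1$, in which each atom has the form $P(X_1,\dots,X_r)$ for a predicate variable $P$ and first-order variables $X_1,\dots,X_r$, not necessarily distinct.
The number $r$ is the arity of the atom.
\end{definition}

\noindent
From now on, \emph{variable} means first-order variable, and the \emph{literals} of a clause include its head.
We write $\var(L)$ for the set of variables of a literal $L$.
The fragment \frag{M}{a}{m} consists of the metarules with arities at most $a$ and at most $m$ body literals, where $m=\infty$ imposes no bound.

\begin{definition}[Connected fragment]
A metarule is connected if, whenever its literals are divided into two non-empty sets, some variable occurs in both sets.
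The fragment \frag{C}{a}{m} consists of the connected members of \frag{M}{a}{m}.
\end{definition}

\subsection{Derivation reduction problem}

Let $C_1$ and $C_2$ be metarules, renamed apart.
Let $L_1 \in C_1$ and $L_2 \in C_2$ be a head and a body literal, in either order, whose atoms have a most general unifier $\theta$.
The \emph{resolvent} of the \emph{premises} $C_1$ and $C_2$ on the \emph{pivots} $L_1$ and $L_2$ is:
\[
(C_1 \setminus \{L_1\})\theta \;\cup\; (C_2 \setminus \{L_2\})\theta
\]
Most general unifiers are unique up to renaming \cite{lloyd}, so we take the usual one, which maps variables of the pivots to variables of the pivots and fixes all other variables.\footnote{The unifier also identifies the predicate variables of the two pivots, exactly as when $P(X_1,\dots,X_r)$ is encoded as the first-order atom $\mathit{enc}(P,X_1,\dots,X_r)$ \cite{cm14,ct20}. Predicate variables play no part in our argument.}
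A resolvent inherits the head of one premise and the whole body of the other, so \frag{M}{a}{\infty} is closed under resolution.

\begin{definition}[Derivability]
For a set $T$ of metarules, let $R^0(T)=T$, and let $R^{k+1}(T)$ be the set of resolvents of a clause in $R^k(T)$ with a clause in $T$.
We say that $T$ derives $C$ if $C$ belongs to some $R^k(T)$, up to renaming.
\end{definition}

\begin{definition}[D-reduction]
A derivation reduction (D-reduction) of a fragment $\mathcal{F}$ is a finite set $T \subseteq \mathcal{F}$ that derives every clause of $\mathcal{F}$, and in which no clause is derivable from the others.
\end{definition}

\section{Irreducibility of metarules}
\label{sec:results}

We first treat the connected fragment and then turn to its subfragments.

\subsection{Connected (\frag{C}{a}{m}) results}
\label{sec:connected}

We define the family of clauses that resolution cannot enter:

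\begin{definition}[Clique]
An $(a,n)$-clique is a metarule in \frag{M}{a}{\infty} with exactly $n$ variables such that:
\begin{enumerate}
\item[(i)] every two variables occur together in some literal
\item[(ii)] every literal contains $a$ distinct variables
\end{enumerate}
\end{definition}

\noindent
For instance, $C_I$ is a $(2,4)$-clique.
Note that whether a member of \frag{M}{a}{\infty} is an $(a,n)$-clique depends only on which sets occur as $\var(L)$ for its literals $L$.

\begin{lemma}[Clique inheritance]
\label{lem:clique}
If a resolvent $C$ of $C_1,C_2 \in \frag{M}{a}{\infty}$ is an $(a,n)$-clique, then so is $C_1$ or $C_2$.
\end{lemma}

\begin{proof}
Let $L_1,L_2$ be the pivots, $\theta$ the unifier, and $V=\var(L_1\theta)=\var(L_2\theta)$, so that $|V| \leq a$.
A variable that occurs in a premise but not in its pivot survives in $C$, and occurs in no literal that comes from the other premise.
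By (i), the two premises cannot both have such a variable.
By symmetry, assume that every variable of $C_2$ occurs in $L_2$.

Since $C_2$ has both a head and a body, it contributes at least one literal to $C$.
Each such literal has its variables in $V$, so by (ii) its variable set is exactly $V$, and $|V|=a$.
These literals take the place of $L_1\theta$, whose variable set is also $V$, so $C_1\theta$ is an $(a,n)$-clique.
Finally, $\theta$ maps the at most $a$ variables of $L_1$ onto the $a$ variables of $V$, so it merges no two variables of $C_1$.
Hence $C_1$ is an $(a,n)$-clique.
\end{proof}

\noindent
The main result follows by taking a large enough clique:

\begin{theorem}[\frag{C}{a}{\infty} D-irreducibility]
\label{thm:main}
Let $a \geq 2$.
No finite subset of \frag{M}{a}{\infty} derives every clause of \frag{C}{a}{\infty}.
In particular, \frag{C}{a}{\infty} has no D-reduction.
\end{theorem}

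\begin{proof}
Let $T \subseteq \frag{M}{a}{\infty}$ be finite, and choose $n>a$ larger than the number of variables of any clause in $T$.
Then $T$ contains no $(a,n)$-clique.
By Lemma~\ref{lem:clique} and induction on $k$, neither does any $R^k(T)$.

Let $G_{a,n}$ be the metarule with one literal $P_S(X_{i_1},\dots,X_{i_a})$ for each subset $S=\{i_1<\dots<i_a\}$ of $\{1,\dots,n\}$, the head being the literal for $\{1,\dots,a\}$.
Since $a \geq 2$, it is an $(a,n)$-clique, so $T$ does not derive it.
It is also connected: if its literals could be divided into two non-empty sets with no common variable, then a variable from each set would give a pair violating (i).
\end{proof}

\noindent
This completes the proof of the theorem.
The following example shows the purpose of condition (ii):

\begin{example}
Resolving the last literal of $P(A,B) \leftarrow Q(A,C),R(B,D),S(C,D)$ with $H(E,E) \leftarrow U(E)$ gives:
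\[
P(A,B) \leftarrow Q(A,C),R(B,C),U(C)
\]
The unifier has collapsed a cycle on four variables into a triangle, so Lemma~\ref{lem:clique} would be false with condition (i) alone.
However, the collapse leaves behind the literal $U(C)$, which violates (ii).
\end{example}

\subsection{Results for restricted fragments}
\label{sec:other}

Cropper and Tourret consider three successively smaller subfragments of \frag{C}{a}{m}.
In the \emph{Datalog} fragment \frag{D}{a}{m}, each variable of the head occurs in the body.
In the \emph{singleton-free} fragment \frag{K}{a}{m}, each variable also occurs at least twice.
In the \emph{duplicate-free} fragment \frag{U}{a}{m}, in addition, no literal repeats a variable.

\begin{corollary}[\frag{D}{a}{\infty}, \frag{K}{a}{\infty}, and \frag{U}{a}{\infty} D-irreducibility]
For $a \geq 2$, none of \frag{D}{a}{\infty}, \frag{K}{a}{\infty}, and \frag{U}{a}{\infty} has a D-reduction.
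\end{corollary}

\begin{proof}
For $n>a$, each variable of $G_{a,n}$ occurs in $\binom{n-1}{a-1} \geq 2$ literals, and hence in the body.
No literal repeats a variable.
Thus $G_{a,n}$ belongs to all three fragments, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\noindent
The lemma also applies when the body size is bounded:

\begin{corollary}[\frag{C}{2}{m} D-irreducibility]
Let $n \geq 3$ and $m=\binom{n}{2}-1$.
Then no D-reduction of \frag{C}{2}{m} is contained in \frag{C}{2}{m-1}.
\end{corollary}

\begin{proof}
A $(2,n)$-clique has at least $\binom{n}{2}$ literals, so \frag{C}{2}{m-1} contains none.
By Lemma~\ref{lem:clique} it derives none, whereas $G_{2,n}$ is a $(2,n)$-clique in \frag{C}{2}{m}.
\end{proof}

\noindent
The case $n=4$, where $m=5$, recovers \cite[Proposition 14]{ct20}.

\subsection{Summary}

Table~\ref{tab:summary} compares the two proofs.

\begin{table}[ht]
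\centering
\small
\begin{tabular}{|l|l|l|}
\hline
 & Cropper and Tourret \cite{ct20} & This paper\\
\hline
Quantity counted & body literals & variables\\
Counterexamples & $C_I$, iteratively enlarged & cliques\\
Analysis of an inference & three kinds of split & one case, up to symmetry\\
Argument for $a>2$ & a second construction & unchanged\\
Excluded for $a=2$ & every D-reduction & every D-reduction\\
Excluded for $a>2$ & body size at most $a^2+a-2$ & every D-reduction\\
\hline
\end{tabular}
\caption{Two proofs of D-irreducibility for \frag{C}{a}{\infty}.}
\label{tab:summary}
\end{table}

\section{Conclusions and further work}

To derive an $(a,n)$-clique, a set of metarules of arity at most $a$ must already contain one.
A finite set cannot do so for every $n$.
This fact alone gives the irreducibility theorem of Cropper and Tourret, for all four of their fragments and every arity bound $a \geq 2$.

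\subsection{Limitations and future work}

Lemma~\ref{lem:clique} uses two features of the problem as posed in \cite{ct20}: metarules have non-empty bodies, and the premises obey the same arity bound as the fragment.
Without them, tree decompositions are the more natural tool.
Like the original theorem, our result concerns which clauses can be derived, and not which relations can be defined by an equivalent program.
Finally, the lemma gives only a necessary condition on a D-reduction of a bounded fragment \frag{C}{a}{m}.
It would be useful to describe these reductions completely.

\end{document}
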